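\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dhid}{D_{\rm hid}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\hbw}{\widehat{\mathbf w}}
\newcommand{\hbW}{\widehat{\mathbf W}}
\newcommand{\barbx}{\overline{\mathbf x}}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bC{{\mathbf C}}
\def\bI{{\mathbf I}}\def\bK{{\mathbf K}}\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}\def\bV{{\mathbf V}}\def\bW{{\mathbf W}}
\def\bff{{\mathbf f}}\def\bg{{\mathbf g}}\def\bh{{\mathbf h}}
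\def\bp{{\mathbf p}}\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}\def\by{{\mathbf y}}\def\bz{{\mathbf z}}

\title{Why Can Transformers Do Ridge Regression on Representations?\\
A Short Proof by a Conserved Quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoder transformers of moderate size can compute a fixed neural representation of their inputs and then perform in-context ridge regression on it at every token. This theorem of Guo et al.\ was proved by simulating gradient descent on a weight vector stored in each query token. This paper gives a shorter proof that stores no weight vector. A token holds a query $\bu$ and a running prediction $\bv$. One attention layer contracts $\bu$ and preserves $\bv+\hbW^\top\bu$, where $\hbW$ is the ridge solution, so repeating the layer drives $\bv$ to the ridge prediction. Every other head comes from one elementary lemma. We recover the theorem, including its exact intermediate output, with the same width, no greater depth, and three heads instead of five. We also show that a norm bound which the original proof uses, but the printed statement omits, is necessary. The same argument handles dynamical systems with a smaller width than the original construction.
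\end{abstract}

\section{Introduction}

Transformers can solve a new task from examples in their prompt, an ability known as in-context learning (ICL)~\citep{brown2020}. A common approach to its theory is to exhibit weights under which the forward pass runs a learning algorithm on real-valued examples~\citep{akyurek2022,vonoswald2022,bai2023}.

\citet{guo2023} carried this out for labels that depend linearly on a fixed representation $\Phi^\star$ of the input. Their main theorem gives a decoder whose lower layers compute and copy $\Phi^\star(\bx_i)$ exactly, and whose upper layers approximate ridge regression on every prefix of the data. The proof has separate constructions for the representation, for copying, for a gradient step, and for the final inner product. The last two use large offsets inside the attention scores, and are valid only while the labels and the iterates stay bounded.

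This paper shows that most of this work can be avoided. Our contributions are the following.
\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item We prove the main theorem of \citet{guo2023} from one lemma about a single head and one conserved quantity (Section~\ref{sec:supervised}). The whole proof is Appendix~\ref{app:supervised}, and it uses only elementary linear algebra.
\item The same two steps give their companion theorem for dynamical systems (Section~\ref{sec:dynamical}). The regression layers need $3$ heads instead of $3d$, and the width loses its term of order $Dd$, where $d$ and $D$ are the input and representation dimensions.
\item The two printed statements each omit a requirement of their own proofs. We make both explicit and show that neither can be dropped (Appendix~\ref{app:necessary}).
\end{itemize}

\section{Related work}

\paragraph{In-context learning with representations}
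The theorems, the architecture and the input formats are those of \citet{guo2023}, whose results we cite by their numbers in the October 2023 arXiv version. Theirs is the only earlier proof of these theorems that we know. \citet{yang2024} study training in a related model.

\paragraph{Linear solvers in attention layers}
The closest idea to ours is due to \citet[Proposition~2]{vonoswald2023}. For causal linear attention on suitably prepared tokens, they apply a truncated Neumann series, that is, the iteration of \citet{richardson1911}, to each query. This approximates the inverse regularized Gram matrix times the query, and a further gradient step gives the prediction. We take from them the idea of iterating on the query while the keys stay fixed.

Updating feature and label coordinates in the same layer comes from the GD$^{++}$ iteration of \citet{vonoswald2022}. It was analyzed by \citet{vladymyrov2024}, and by \citet{lutz2025} through a telescoping series; \citet{lutz2026} also use updates that preserve a linear relation between features and labels. These iterations transform the examples themselves, and are analyzed for one context shared by all tokens. Our regression layer combines the two ideas. See \citet{kang2026} and \citet{yan2026} for Richardson iterations in kernel regression.

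\paragraph{Construction techniques}
The quadratic position score in Lemma~\ref{lem:head} is that of \citet[Lemmas~B.1 and~C.1]{guo2023}, with an adjustable height added. They also use heads that attend to the current token, to move coordinates and to apply weight decay. Realizing the linear maps of an MLP by attention appears in \citet{kratsios2025}. Writing a linear score as a difference of two ReLU scores is standard and is used by \citet{bai2023}.

\section{Preliminaries}

\paragraph{Transformers}
A layer acts on tokens $\bh_1,\bh_2,\ldots\in\R^{\Dhid}$ by masked attention with $M$ heads, followed by an MLP:
\begin{equation}\label{eq:layer}
\bh_t\leftarrow\bh_t+\sum_{m=1}^M\frac1t\sum_{s\le t}
\sigma\big(\langle\bQ_m\bh_t,\bK_m\bh_s\rangle\big)\bV_m\bh_s,
\qquad
\bh_t\leftarrow\bh_t+\bW_2\,\sigma(\bW_1\bh_t).
\end{equation}
Here $\sigma(z)=\max\{z,0\}$ and all matrices are $\Dhid\times\Dhid$. This is the normalized ReLU architecture for which \citet{guo2023} prove their theorems. Weights that we do not specify are zero.

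\paragraph{In-context learning}
Each token has the form $\bh_t=[\bz_t;\bzero;\bp_t]$, where $\bp_t$ is a positional encoding that our layers never alter. We call $\bz_t$ the \emph{content} of the token, and pad vectors with zeros as needed. A dataset $(\bx_i,y_i)_{i\in[N]}\subset\R^d\times\R$ is presented as $2N$ tokens. The \emph{$x$-token} $2i-1$ has content $[\bx_i;0]$, the \emph{$y$-token} $2i$ has content $[\bzero_d;y_i]$, and
\begin{equation}\label{eq:position}
\bp_t=[1;\,t;\,t^2;\,t^3;\,i;\,i^2;\,\chi;\,i\chi],
\qquad i=\lceil t/2\rceil,\quad \chi=1\{t\text{ is odd}\}.
\end{equation}

\paragraph{Ridge regression}
The \emph{ridge solution} of $n$ examples $(\bphi_j,\by_j)\in\R^D\times\R^{d'}$ is
\begin{equation}\label{eq:ridge}
\hbW=\argmin_{\bW\in\R^{D\times d'}}\ \frac1{2n}\sum_{j=1}^n\|\bW^\top\bphi_j-\by_j\|_2^2+\frac\lambda2\|\bW\|_{\sf Fr}^2,
\end{equation}
with $\hbW=\bzero$ if $n=0$. We write $\|\bW\|_{2,\infty}$ for the largest Euclidean norm of a column of $\bW$.

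\section{In-context learning with representations}

\subsection{Supervised learning with representation}\label{sec:supervised}

The representation is an $L$-layer network with activation $\sigma_\rho(z)=\max\{z,\rho z\}$, where $\rho\in(0,1)$:
\begin{equation}\label{eq:mlp}
\Phi^\star(\bx)=\sigma_\rho\big(\bB_L^\star\cdots\sigma_\rho(\bB_1^\star\bx)\cdots\big),
\qquad \bB_1^\star\in\R^{D\times d},\quad \bB_2^\star,\dots,\bB_L^\star\in\R^{D\times D}.
\end{equation}
Write $\bphi_i=\Phi^\star(\bx_i)$, and let $\hbw_i\in\R^D$ be the ridge solution of $(\bphi_j,y_j)_{j<i}$. The goal is to output $\langle\bphi_i,\hbw_i\rangle$ at the $i$-th $x$-token, for all $i$ at once.

\paragraph{Theory}
Fix $\lambda,B_\Phi,B_w,B_y>0$ and $0<\eps<B_\Phi B_w/2$, and set
\begin{equation}\label{eq:R}
\kappa=1+B_\Phi^2/\lambda,\qquad
R=\Big\lceil2\kappa\log\frac{B_\Phi B_w}{2\eps}\Big\rceil .
\end{equation}
Since $\kappa\log(B_\Phi B_w/\eps)\ge\log2$, we have $R+3=\cO(\kappa\log(B_\Phi B_w/\eps))$. The following is Theorem~1 of \citet{guo2023}, with explicit constants. We prove it in Appendix~\ref{app:supervised}.

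\begin{theorem}[Ridge regression on a representation]\label{thm:main}
For every $\Phi^\star$ of the form~\eqref{eq:mlp}, there is a transformer with $L+3+R$ layers, $3$ heads and $\Dhid=2D+d+10$ that does the following on every dataset, of any length $N$, with all $\|\bphi_i\|_2\le B_\Phi$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Its first $L+2$ layers output exactly
\begin{equation}\label{eq:middle}
\begin{bmatrix}
\bphi_1&\bphi_1&\cdots&\bphi_N&\bphi_N\\
0&y_1&\cdots&0&y_N\\
\bzero&\bzero&\cdots&\bzero&\bzero\\
\bp_1&\bp_2&\cdots&\bp_{2N-1}&\bp_{2N}
\end{bmatrix}.
\end{equation}
\item For every $i\in[N]$, entry $D+1$ of output token $2i-1$ is a prediction $\widehat y_i$ with
\begin{equation}\label{eq:error}
|\widehat y_i-\langle\bphi_i,\hbw_i\rangle|\le e^{-R/(2\kappa)}B_\Phi\|\hbw_i\|_2 .
\end{equation}
In particular, the error is at most $\eps$ if $\|\hbw_i\|_2\le B_w/2$. This condition is automatic if all $|y_j|\le B_y$ and $B_w\ge B_y/\sqrt\lambda$.
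\end{enumerate}
\end{theorem}

The printed statement of \citet{guo2023} does not say what $B_w$ bounds. Their proof goes through their Theorem~B.5, which assumes $\|\hbw_i\|_2\le B_w/2$, and their Theorem~2 states the corresponding assumption. If $B_w$ is left unrelated to the data, the claim is false (Proposition~\ref{prop:norm}). Part (b) covers both natural repairs: assuming the norm bound, or assuming only $|y_j|\le B_y$ and taking $B_w\ge B_y/\sqrt\lambda$.

\paragraph{Proof techniques}
One head can apply any linear map to the current token or to the token a fixed number of steps back (Lemma~\ref{lem:head}). A leaky ReLU is the identity plus a ReLU term, which is the shape of a residual MLP. Hence one transformer layer with one head computes one layer of $\Phi^\star$. The same lemma does the copying and the regularization.

For the regression, let $\bA=\sum_{j<i}\bphi_j\bphi_j^\top+(i-1)\lambda\bI$. The $i$-th $x$-token starts from $(\bu,v)=(\bphi_i,0)$, which is what it already holds in~\eqref{eq:middle}. For a step size $\gamma$, each layer performs
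\[
\bu\leftarrow\bu-\gamma\bA\bu,\qquad
v\leftarrow v+\gamma\textstyle\sum_{j<i}y_j\langle\bphi_j,\bu\rangle .
\]
By the normal equations, $v+\langle\hbw_i,\bu\rangle$ does not change. The prediction error is therefore exactly $\langle\hbw_i,\bu\rangle$, and $\bu$ decays geometrically (Proposition~\ref{prop:ridge}).

The value of $v$ agrees with the prediction of gradient descent started at zero. The saving comes from never forming its weight vector. There is no final inner product to compute, and the layer identities hold for all real inputs, so neither offsets nor bounds on the iterates are needed. Our two auxiliary results replace the six in the original proof (Proposition~A.1, Lemmas~B.1--B.3, Proposition~B.4 and Theorem~B.5 there).

\subsection{Dynamical system with representation}\label{sec:dynamical}

Here the data are $\bx_1,\dots,\bx_N\in\R^d$, and token $i$ has content $\bx_i$ and encoding $\bp_i=[1;i;i^2;i^3]$. Fix a memory length $k\ge1$ and put $\barbx_i=[\bx_{i-k+1};\dots;\bx_i]$, with $\bx_j=\bzero$ for $j\le0$. The representation has the form~\eqref{eq:mlp} with $\bB_1^\star\in\R^{D\times kd}$. Write $\bphi_i=\Phi^\star(\barbx_i)$ and $\bphi_0=\bzero$, and let $\hbW_i$ be the ridge solution of $(\bphi_j,\bx_{j+1})_{1\le j<i}$.

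\paragraph{Theory}
Vector labels only make the running prediction a vector. With $\kappa$ and $R$ as in~\eqref{eq:R}, this gives the next result, proved in Appendix~\ref{app:dynamical}.

\begin{theorem}[Ridge regression for dynamical systems]\label{thm:dynamical}
For every such $\Phi^\star$ and every $\Dhid\ge2(D+kd)+4$, there is a transformer with $L+2+R$ layers, $k$ heads in the first layer and at most $3$ in the others, that does the following whenever $\|\bphi_i\|_2\le B_\Phi$ and $\|\hbW_i\|_{2,\infty}\le B_w/2$ for all $i\in[N]$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Token $i$ has content $\barbx_i$ after the first attention, and $[\sigma_\rho(\bB_1^\star\barbx_i);\bx_i]$ after the first MLP.
\item After $L+1$ layers, it has content $[\bphi_i;\bzero_d;\bphi_{i-1};\bx_i]$.
\item Its first $d$ output entries form a prediction $\widehat\bx_{i+1}$ with $\|\widehat\bx_{i+1}-\hbW_i^\top\bphi_i\|_\infty\le\eps$.
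\end{enumerate}
\end{theorem}

Theorem~2 of \citet{guo2023} has $\Dhid=\max\{2(k+1),D\}d+3(D+d)+5$, which satisfies our requirement. It lists $\max\{3d,5\}$ heads, although its copying layer uses $k+1$. We meet the listed count whenever $k\le\max\{3d,5\}$. In general, part (a) forces a number of heads linear in $k$ (Proposition~\ref{prop:heads}).

\section{Conclusion}

The constructions for in-context ridge regression on a representation reduce to a head that applies a linear map at a fixed lag, and a layer that conserves the ridge prediction while shrinking the query. Like the original, our proof concerns normalized ReLU attention and the existence of weights. The conserved quantity relies on the square loss, whereas simulating gradient descent extends to other smooth losses~\citep{bai2023}. Whether trained transformers approximately conserve such a quantity could be tested by probing.

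\appendix

\section{Proofs for Section~\ref{sec:supervised}}\label{app:supervised}

The two auxiliary results below only require that $\bp_t$ contain $1,t,t^2,t^3$, so they apply to both input formats.

\subsection{A useful transformer construction}

\begin{lemma}[A linear map at a fixed lag]\label{lem:head}
Let $r\ge0$ be an integer, let $\bV$ be a matrix, and let $a_t\in[0,t]$ be a linear function of $\bp_t$. There is a head that adds $(a_t/t)\bV\bh_{t-r}$ to every token $t>r$, and nothing to the other tokens.
\end{lemma}

\begin{proof}
Use the value matrix $\bV$, the query $[a_t-t(t-r)^2;\ 2t(t-r);\ -t]$ and the key $[1;s;s^2]$. These are linear in $\bp_t$ and $\bp_s$, and their inner product is
\[
a_t-t\,(t-r-s)^2 .
\]
It equals $a_t\ge0$ at $s=t-r$, and is at most $a_t-t\le0$ at every other integer $s$. Now apply~\eqref{eq:layer}.
\end{proof}

We take $a_t=t$ unless stated otherwise. With $r=0$ and $\bV=\bC-\bI$, the head replaces $\bh_t$ by $\bC\bh_t$. Thus \emph{one head can apply any linear map to the content}, provided the result fits in the token.

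\subsection{In-context ridge regression by a conserved quantity}

Split the content of token $t$ as $[\bu_t;\bv_t;\bff_t;\bg_t]$, with $\bu_t,\bff_t\in\R^D$ and $\bv_t,\bg_t\in\R^{d'}$. The last two blocks store examples. The parameter $c$ below is the number of tokens per example.

\begin{proposition}[Regression layer]\label{prop:ridge}
For $c\in\{1,2\}$, there is an attention layer with $3$ heads and the following property. Let $n\ge0$ and $t=cn+1$. Suppose that the list $(\bff_s,\bg_s)_{s\le t}$ consists of $n$ examples $(\bphi_j,\by_j)$, with $\|\bphi_j\|_2\le B_\Phi$ and ridge solution $\hbW$, together with pairs in which $\bff_s=\bzero$. If initially $(\bu_t,\bv_t)=(\bphi,\bzero)$, then after $R$ copies of the layer,
\[
\|\hbW^\top\bphi-\bv_t\|_\infty\le e^{-R/(2\kappa)}\,\|\hbW\|_{2,\infty}\,\|\bphi\|_2 .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: the layer.}
Let $\eta=c/(\kappa\lambda)$. Take two heads, one for each sign, with query $\pm\bu_t$, key $\bff_s$ and value $\pm\eta[-\bff_s;\bg_s]$. As $\sigma(z)-\sigma(-z)=z$, together they add $\frac\eta t\sum_{s\le t}\langle\bu_t,\bff_s\rangle[-\bff_s;\bg_s]$ to $[\bu_t;\bv_t]$. The third head is given by Lemma~\ref{lem:head} with $r=0$, $a_t=(t-1)/c$ and $\bV\bh_t=[-\eta\lambda\bu_t;\bzero]$. No head changes any $\bff_s$ or $\bg_s$.

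\textbf{Step 2: the conserved quantity.}
Put $\bA=\sum_{j=1}^n\bphi_j\bphi_j^\top+n\lambda\bI$. The normal equations of~\eqref{eq:ridge} read $\sum_{j=1}^n\by_j\bphi_j^\top=\hbW^\top\bA$. At $t=cn+1$ we have $a_t=n$, so the layer acts by
\[
(\bu_t,\ \bv_t)\ \longmapsto\ \Big(\bu_t-\frac\eta t\bA\bu_t,\ \ \bv_t+\frac\eta t\hbW^\top\bA\bu_t\Big).
\]
Hence $\bv_t+\hbW^\top\bu_t$ keeps its initial value $\hbW^\top\bphi$. After $R$ layers,
\[
\hbW^\top\bphi-\bv_t=\hbW^\top\bu_t=\hbW^\top\Big(\bI-\frac\eta t\bA\Big)^R\bphi .
\]
This is zero if $n=0$. Otherwise $t\ge2$ and $n\lambda\bI\preceq\bA\preceq n\kappa\lambda\bI$, so the eigenvalues of the symmetric matrix $\frac\eta t\bA$ lie in $\frac{t-1}t[\frac1\kappa,1]\subset[\frac1{2\kappa},1]$. Thus $\|\bu_t\|_2\le e^{-R/(2\kappa)}\|\bphi\|_2$, and Cauchy--Schwarz for each column of $\hbW$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

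\paragraph{Part (a)}
Let $\bP$ be the projection onto the first $D$ coordinates. In layer $\ell\in[L]$, one head applies the linear map $[\bz;y]\mapsto[\bB_\ell^\star\bz;y]$ to the content, and the MLP has $\bW_1=-\bP$ and $\bW_2=(1-\rho)\bP$. Since
\begin{equation}\label{eq:leaky}
\sigma_\rho(z)=z+(1-\rho)\,\sigma(-z),
\end{equation}
the layer sends $[\bz;y]$ to $[\sigma_\rho(\bB_\ell^\star\bz);y]$. As $\Phi^\star(\bzero)=\bzero$, tokens $2i-1$ and $2i$ have contents $[\bphi_i;0]$ and $[\bzero_D;y_i]$ after $L$ layers.

Layer $L+1$ uses Lemma~\ref{lem:head} with $r=1$ and $\bV=\bP$. It adds $\bphi_i$ to token $2i$ and zero to each $x$-token, which gives~\eqref{eq:middle}. Layer $L+2$ has zero weights.

\paragraph{Part (b)}
Layer $L+3$ applies the linear map $[\bz;y]\mapsto[\bzero_{D+1};\bz;y]$ at the $y$-tokens only. For this, use Lemma~\ref{lem:head} with $r=0$ and $a_t=t-2i\chi+\chi$, which by~\eqref{eq:position} is $t$ for even $t$ and $0$ for odd $t$. The result fits because $(2D+2)+8\le\Dhid$. Tokens $2i-1$ and $2i$ now have contents
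\[
[\bphi_i;\,0;\,\bzero_D;\,0]\qquad\text{and}\qquad[\bzero_D;\,0;\,\bphi_i;\,y_i].
\]
Append $R$ copies of the layer of Proposition~\ref{prop:ridge}, with $c=2$ and $d'=1$. At token $t=2i-1$, its hypotheses hold with $\bphi=\bphi_i$ and the $n=i-1$ examples $(\bphi_j,y_j)_{j<i}$. The block $\bv_t$ is entry $D+1$, so we obtain~\eqref{eq:error}. By~\eqref{eq:R}, this bound is at most $\eps$ when $\|\hbw_i\|_2\le B_w/2$.

Finally, suppose that all $|y_j|\le B_y$. With $z_j=\langle\bphi_j,\hbw_i\rangle$, the normal equations give
\[
(i-1)\lambda\|\hbw_i\|_2^2=\sum_{j<i}z_j(y_j-z_j)\le(i-1)B_y^2/4 .
\]
Together with $\hbw_1=\bzero$, this shows $\|\hbw_i\|_2\le B_y/(2\sqrt\lambda)$ for every $i$. \qed

\section{Proofs for Section~\ref{sec:dynamical}}\label{app:dynamical}

\begin{proof}[Proof of Theorem~\ref{thm:dynamical}]
All contents below have length at most $\max\{kd,2(D+d)\}\le\Dhid-4$.

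(a) Use Lemma~\ref{lem:head} once for each lag $r=0,\dots,k-1$, counting coordinates in blocks of length $d$. The head with $r=0$ moves $\bx_i$ from block $1$ to block $k$. The head with lag $r\ge1$ adds $\bx_{i-r}$ to block $k-r$. The content becomes $\barbx_i$.

Give the first MLP the $2kd+D\le\Dhid$ hidden units $\sigma(\barbx_i)$, $\sigma(-\barbx_i)$ and $\sigma(-\bB_1^\star\barbx_i)$. The current content $\barbx_i=\sigma(\barbx_i)-\sigma(-\barbx_i)$ is a linear function of these units. By~\eqref{eq:leaky}, so is the desired content $[\sigma_\rho(\bB_1^\star\barbx_i);\bx_i]$. Let $\bW_2$ output the desired content minus the current one.

(b) Layers $2,\dots,L$ are as in Appendix~\ref{app:main}, with $\bx_i$ carried along in place of $y$. They produce $[\bphi_i;\bx_i]$. In layer $L+1$, a head with lag $0$ maps this to $[\bphi_i;\bzero_d;\bzero_D;\bx_i]$, and a head with lag $1$ adds $\bphi_{i-1}$ to the third block.

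(c) Append $R$ copies of the layer of Proposition~\ref{prop:ridge}, with $c=1$ and $d'=d$. Token $1$ has $\bff_1=\bzero$, and tokens $2,\dots,i$ store the examples $(\bphi_j,\bx_{j+1})_{1\le j<i}$. Hence
$\|\bv_i-\hbW_i^\top\bphi_i\|_\infty\le e^{-R/(2\kappa)}B_\Phi B_w/2\le\eps$.
A last layer with one head applies the linear map $[\bu;\bv;\bff;\bg]\mapsto\bv$.
\end{proof}

\section{Necessity of the two requirements}\label{app:necessary}

This appendix concerns only the wording of the theorems. The proofs above do not use it.

\begin{proposition}[$B_w$ must be related to the data]\label{prop:norm}
Let $d=D=L=1$ and $\bB_1^\star=\lambda=B_\Phi=1$. For every choice of depth, width and number of heads, there is a $\delta>0$ with the following property. For every $B_y>0$, each transformer~\eqref{eq:layer} of that size has $|\widehat y_2-\langle\bphi_2,\hbw_2\rangle|\ge\delta B_y$ on some dataset with all $\|\bphi_i\|_2\le1$ and $|y_i|\le B_y$.
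\end{proposition}

If $B_w$ were unrestricted, the choice $B_w=1$, $\eps=1/4$ would give error at most $1/4$ with a size independent of $B_y$. The proposition rules this out.

\begin{proof}
Take $x_1=z\in[0,1]$, $y_1=B_y$, $x_2=1$ and $y_2=0$. The ridge prediction is $B_y\psi(z)$, where $\psi(z)=z/(1+z^2)$.

Suppose that the inputs to an attention or MLP map are polynomials in $z$ of degree at most $q$ on an interval. Each ReLU argument has degree at most $2q$, so it changes sign at most $2q$ times. Between these sign changes, the outputs are polynomials of degree at most $3q$. By induction, $\widehat y_2$ is a continuous piecewise polynomial in $z$ with at most $J$ pieces, each of degree at most $J$, where $J$ depends only on the size of the transformer.

Some piece contains one of the $2J$ intervals $[\frac{j-1}{2J},\frac j{2J}]$. On each of these, $\psi$ is not a polynomial, so it has positive uniform distance from the finite-dimensional space of polynomials of degree at most $J$. Take $\delta$ to be the least of these $2J$ distances.
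\end{proof}

\begin{proposition}[Copying needs order $k$ heads]\label{prop:heads}
Let $N\ge k$. If an attention layer with $M$ heads produces the contents $\barbx_i$ as in Theorem~\ref{thm:dynamical}(a), then $(M+1)(d+4)\ge kd$.
\end{proposition}

\begin{proof}
All input tokens lie in a fixed subspace $S$ of dimension $d+4$. All output tokens therefore lie in $S+\sum_m\bV_mS$, which has dimension at most $(M+1)(d+4)$. All sufficiently small datasets satisfy the boundedness hypotheses, so the content $\barbx_k$ of output token $k$ ranges over a neighborhood of zero in $\R^{kd}$.
\end{proof}

\end{document}
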